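\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\veps}{\vec{\varepsilon}}
\newcommand{\valpha}{\vec{\alpha}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\RR}{\mathtt{RR}}
\newcommand{\dBR}{\delta_{\mathtt{BR}}}
\newcommand{\Gum}{\mathtt{Gumbel}}
\newcommand{\Sub}{\mathtt{Subset}}

\begin{document}

\title{Selecting, Tracing, and Peeling:\\ The Exact Privacy Cost of Top-$k$ Analytics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system that answers top-$k$ queries with differential privacy (DP) is usually built from exponential mechanisms, and its privacy loss is bounded by composing bounded range (BR) guarantees. The optimal BR composition bounds are known, but they describe only one way of building such a system. We show that they are the privacy cost of the task itself. Fix any workload of top-$k$ queries over $d$ items, asked in a batch or over adaptive rounds, and require error at most $(\ln d)/\eps$ with probability $1-\beta$. As $d$ grows, the smallest $\delta$ for which \emph{any} system can be $(\eps_g,\delta)$-DP converges to $1-\beta$ times the optimal composition bound for $\eps$-BR mechanisms with the same pattern of adaptivity. This holds for every $\eps_g\ge0$, and the lower bound covers stateful systems that read the raw records. We then find the exact worst case privacy curve of the standard Gumbel top-$k$ mechanism. Although it is an adaptive composition, it satisfies the smaller, non-adaptive bound, even if it releases the gaps between its noisy scores and even if it selects a basis of an arbitrary matroid. Finally, when a user can affect at most $\Delta$ items, we show that $\ln\Delta$ replaces $\ln d$ in the cost of a top-$k$ query, whatever the size of the domain.
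\end{abstract}

\tableofcontents

\section{Introduction}

Finding the most popular items in a dataset is one of the basic tasks of private data analytics. The usual differentially private (DP) solution is \emph{peeling}: select an item with the exponential mechanism \cite{MT07}, remove it, and repeat $k$ times. Durfee and Rogers \cite{DR19} showed that this can be done in one shot by adding Gumbel noise to the counts. They also showed that each step satisfies a condition stronger than pure DP, called \emph{bounded range} (BR). This mechanism and its analysis are the basis of a deployed system \cite{Rogers20}.

Much effort has since gone into composing BR mechanisms as tightly as possible. Dong, Durfee, and Rogers \cite{DDR20} found the optimal bounds, and discovered that the adaptive bound can be strictly larger than the non-adaptive one. Cesar and Rogers \cite{CR21}, whose work is our starting point, treated systems that mix BR mechanisms with noisy counts. They showed that $\eps$-BR implies $\eps^2/8$-zero-concentrated DP, and that the optimal bound depends on the order in which BR and pure DP mechanisms are run. The exact concentrated and Gaussian DP parameters of a BR mechanism are now known as well \cite{HM25,CPA26}.

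All of these bounds are optimal for a \emph{class of mechanisms}. The designer of a system has a different question: how little privacy can be spent to answer a given workload at a given accuracy? Nothing forces a system to use exponential mechanisms. It could correlate its answers, keep state between queries, or give less weight to the users that earlier answers have exposed. The dependence on adaptivity and on order might disappear in a better design. The known lower bounds for approximate DP, due to Bafna and Ullman \cite{BU17} and Steinke and Ullman \cite{SU17}, give the order $\sqrt{k}\ln d$ of the error for top-$k$ selection from $d$ items. They hold up to constant factors, so they cannot distinguish between any of the composition bounds above.

Our main contribution is an exact answer for large domains. Fix a workload of top-$k$ queries, grouped into rounds in any way, and require error at most $(\ln d)/\eps_j$ on query $j$, with overall failure probability $\beta$. Let $\delta^*$ be the infimum of the $\delta$ for which some system with this accuracy is $(\eps_g,\delta)$-DP. Theorem~\ref{thm:main} shows that, for every $\eps_g\geq 0$,
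\[
\lim_{d\to\infty}\delta^* \;=\; (1-\beta)\cdot\dBR ,
\]
where $\dBR$ is the optimal composition bound for one $\eps_j$-BR mechanism per item returned by query $j$, grouped into the same rounds. The limit comes from explicit upper and lower bounds at finite $d$. To our knowledge it is new even for a single top-$1$ query. It follows that no design can remove the adaptivity gap of \cite{DDR20} or the ordering effect of \cite{CR21}. Batch and interactive query answering were previously separated for counting queries by Bun, Steinke, and Ullman \cite{BSU17}; here both costs are determined exactly.

The lower bound, in Section~\ref{sec:lower}, is a tracing attack in the tradition of \cite{BUV14,DSSUV15,BU17,SU17}. As in those works, the attacker compares the output with the record of a target user. The new ingredient is the hard distribution, in which each item has independent holders \emph{conditioned on being unusually popular}. Under this distribution, each accurately selected item gives the attacker exactly one sample of the worst case BR mechanism.

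Our second contribution concerns the mechanism used in practice. Peeling is adaptive, because the candidates in each step depend on the earlier outcomes. Top-$k$ dashboards are suggested in \cite{DDR20} as a use for the non-adaptive formula, but the theorem there covers only products of mechanisms. In Section~\ref{sec:gumbel} we prove that the non-adaptive formula is exactly the worst case privacy curve of Gumbel top-$k$. Together with the lower bound, this shows that the mechanism is asymptotically optimal at every point of the curve, apart from the factor $1-\beta$ that is gained by sometimes ignoring the data. The bound also allows releasing the gaps between the noisy scores, which Ding et al.\ \cite{DWZK19} showed to be free under pure DP. It extends to any matroid, and so covers the perturbed spanning trees of Pagh et al.\ \cite{PRWZ25}. We finish with the setting where each user holds at most $\Delta$ items and the domain may be unknown.

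\section{Preliminaries}\label{sec:prelim}

A \emph{user} is a finite set of items from $\N$, and a dataset is a finite multiset of users. Two datasets are \emph{neighbors} if one is obtained from the other by adding a user. The \emph{count} $h_i(x)$ is the number of users in $x$ who hold item $i$. We write $[w]_+=\max\{w,0\}$.

\begin{definition}[Dwork et al.\ \cite{DMNS06}]
A mechanism $M$ is $(\eps_g,\delta)$-DP if $\Pr[M(x)\in U]\le e^{\eps_g}\Pr[M(x')\in U]+\delta$ for all neighbors $x,x'$ and all events $U$.
\end{definition}

\begin{definition}[Durfee and Rogers \cite{DR19}]
A mechanism $M$ is $\eps$-BR if, for all neighbors $x,x'$, the log likelihood ratio of $M(x)$ to $M(x')$ takes its values in an interval of length $\eps$.
\end{definition}

\begin{definition}[Generalized Randomized Response \cite{DDR20}]
For $t\in[0,\eps]$, the mechanism $\RR_{\eps,t}$ maps a bit to a bit. It returns $0$ with probability $q_{\eps,t}$ on input $0$ and with probability $p_{\eps,t}$ on input $1$, where
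\[
q_{\eps,t}=\frac{1-e^{t-\eps}}{1-e^{-\eps}},\qquad p_{\eps,t}=e^{-t}q_{\eps,t}.
\]
\end{definition}

As $t$ ranges over $(0,\eps)$, the pair $(p,q)=(p_{\eps,t},q_{\eps,t})$ ranges over all solutions in $(0,1)^2$ of
\begin{equation}\label{eq:odds}
\frac{q}{1-q}=e^{\eps}\,\frac{p}{1-p}.
\end{equation}
We call one pair of distributions a \emph{post-processing} of another if a single randomized map takes the second pair to the first. On fixed neighbors, every $\eps$-BR mechanism is a post-processing of some $\RR_{\eps,t}$ \cite{DDR20}, and every $(\eps,0)$-DP mechanism is a post-processing of $\RR_{2\eps,\eps}$ \cite{KOV17}.

We next describe the task. A \emph{workload} $\cW$ is a finite set of \emph{slots} $j$, each with a size $k_j\ge1$, partitioned into rounds $1,\dots,R$. We put $K=\sum_jk_j$. In each round, having seen all earlier answers, the analyst submits a set of $d$ items for every slot of that round. The \emph{system} then returns $k_j$ distinct items from the set in slot $j$. A system is any randomized, stateful algorithm with full access to the dataset. It is $(\eps_g,\delta)$-DP if the transcript is $(\eps_g,\delta)$-DP for every analyst. The dataset stays the same throughout the interaction.

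\begin{definition}[Accuracy and Optimal Privacy Loss]
Let $\valpha=(\alpha_j)$ be positive integers and let $\beta\in(0,1)$. The answer in slot $j$ is \emph{accurate} if the count of each returned item is at most $\alpha_j$ below the $k_j$-th largest count in the submitted set. A system is $(\valpha,\beta)$-\emph{accurate} if, for every dataset and every fixed sequence of queries, all answers are accurate with probability at least $1-\beta$. We define
\[
\delta^*_d(\cW,\valpha,\beta;\eps_g)=\inf\{\delta\geq 0:\text{some $(\valpha,\beta)$-accurate system is $(\eps_g,\delta)$-DP}\}.
\]
\end{definition}

We will compare $\delta^*_d$ with the following quantity, in which neither items nor accuracy appear.

\begin{definition}[BR Bound of a Workload]\label{def:dbr}
Let $\veps=(\eps_j)$ be positive. A \emph{strategy} generates $y\in\{0,1\}^K$ round by round. For slot $j$ it picks $t\in[0,\eps_j]$, as a function of the bits from earlier rounds, and runs $k_j$ independent copies of $\RR_{\eps_j,t}$. Let $P$ and $Q$ be the laws of $y$ when all inputs are $0$ and when all inputs are $1$, respectively. Then
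\[
\dBR(\cW,\veps;\eps_g)=\max_{\text{strategies}}\ \sum_{y\in\{0,1\}^K}\big[P(y)-e^{\eps_g}Q(y)\big]_+ .
\]
\end{definition}

The ratios $t/\eps_j$ range over a compact cube, so $\dBR$ is continuous in $(\veps,\eps_g)$. The next lemma is the reduction of \cite{DDR20}, restated for workloads. Appendix~\ref{app:prelim} gives a short proof.

\begin{lemma}\label{lem:comp}
Suppose that, for all neighbors and every history, the answers of a system in each round are a post-processing of a product of generalized randomized responses. Suppose that this product has $k_j$ factors with parameter $\eps_j$ for each slot $j$ of the round, with arbitrary values of $t$. Then the system is $(\eps_g,\dBR(\cW,\veps;\eps_g))$-DP.
\end{lemma}

Thus $\dBR$ is the optimal composition bound for BR mechanisms that are chosen non-adaptively within a round and adaptively across rounds. With one slot of size one per round, it is the adaptive bound of \cite{DDR20}. With a single round and a common $\eps$, it is their non-adaptive bound
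\begin{equation}\label{eq:na}
\delta_K(\eps;\eps_g)=\max_{t\in[0,\eps]}\sum_{i=0}^K\binom Ki\Big[q_{\eps,t}^{K-i}(1-q_{\eps,t})^i-e^{\eps_g}p_{\eps,t}^{K-i}(1-p_{\eps,t})^i\Big]_+,
\end{equation}
which can be evaluated in $O(K^2)$ time \cite[Theorem 3]{DDR20}.

\section{Privacy Loss Lower Bounds for Any Accurate System}\label{sec:lower}

We will show that an analyst can play any strategy from Definition~\ref{def:dbr} against any accurate system. View a dataset of $n$ users as a binary matrix, with a row for each user and a column for each item.

Fix $\eps>0$ and $t\in(0,\eps)$, and write $p=p_{\eps,t}$, $q=q_{\eps,t}$, and $m=\lceil(1-p)n\rceil$. An \emph{$(\eps,t)$-column} consists of $n$ independent bits, each equal to $0$ with probability $q$, conditioned on containing at least $m$ ones. We call $m$ its \emph{threshold}. Since $p<q$, we are conditioning on a rare event, and the fraction of zeros is pushed down to about $p$. Yet if the visible rows already meet the threshold, a hidden row is still $0$ with probability $q$. The following lemma is proved in Appendix~\ref{app:lower}.

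\begin{lemma}\label{lem:column}
Consider a fixed number of independent columns, each with its own $(\eps,t)$.
\begin{enumerate}
\item[(a)] The rows are exchangeable. Given the first $n-\ell$ rows, consider the columns that meet their thresholds within those rows. Their entries in row $n-\ell+1$ are independent, and each is $0$ with probability exactly $q_{\eps,t}$.
\item[(b)] For each integer $g\geq0$, the probability that a column has at least $m+g$ ones tends to $e^{-\eps g}$ as $n\to\infty$.
\item[(c)] Fix some of the columns and a bit for each. As $n\to\infty$, the fraction of rows with this pattern converges in probability to the product of $p_{\eps,t}$ over the zeros of the pattern and $1-p_{\eps,t}$ over its ones.
\end{enumerate}
\end{lemma}

By part (b), the best of $d$ columns exceeds its threshold by about $(\ln d)/\eps$. A system with smaller error must therefore return columns to which part (a) applies.

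\begin{theorem}\label{thm:lower}
Let $r\ge1$ be an integer, let $\gamma\in(0,1)$, and suppose that $d>\mu:=2K+2\ln(K/\gamma)$. Put
\[
\eps_j^-=\frac{\ln(d/\mu)}{\alpha_j+r},\qquad c=(1-\beta)(1-\gamma).
\]
Then for every $\eps_g\geq0$,
\[
\delta^*_d(\cW,\valpha,\beta;\eps_g)\ \ge\ c\cdot\dBR\Big(\cW,\veps^{\,-};\ \eps_g+\frac{1-c}{cr}\Big).
\]
\end{theorem}

\begin{proof}
Fix an $(\valpha,\beta)$-accurate, $(\eps_g,\delta)$-DP system. Fix also a strategy for $\veps^{\,-}$, with laws $P$ and $Q$. By continuity we may assume that all its values of $t$ are interior. Put $\eps_g'=\eps_g+\frac{1-c}{cr}$ and $T=\{y:P(y)>e^{\eps_g'}Q(y)\}$.

\emph{The datasets.} For each slot $j$ and each possible value of the bits from earlier rounds, reserve a separate \emph{block} of $d$ items. Fill it with independent $(\eps_j^-,t)$-columns, where $t$ is the choice of the strategy at that point. For $0\le\ell\le r$, let $x^\ell$ be the multiset of the first $n-\ell$ rows. For $\ell\geq1$ let $v^\ell$ be row $n-\ell+1$, so that $x^{\ell-1}$ is $x^\ell$ with $v^\ell$ added. Call an item \emph{heavy} in a dataset if its count is at least its threshold.

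Each $y\in\{0,1\}^K$ determines one block for each slot, and hence a fixed sequence of queries. Let $I_y(x)$ be the list of $K$ distinct items that the system returns for these queries on dataset $x$. We use the same random coins for all $y$. Define
\[
\pi_\ell(y)=\Pr\big[\text{every item of $I_y(x^\ell)$ is heavy in $x^\ell$}\big].
\]

\emph{Accuracy.} Suppose that a block for slot $j$ has at least $k_j$ columns with at least $m+\alpha_j+r$ ones in $x^0$. Then its $k_j$-th largest count in $x^\ell$ is at least $m+\alpha_j$, so an accurate answer contains only heavy items. By Lemma~\ref{lem:column}(b), the number of such columns converges in law to $Z\sim\mathrm{Bin}(d,\mu/d)$, and
\[
\Pr[Z<K]\le e^{K}\,\E e^{-Z}\le e^{K-\mu/2}=\gamma/K .
\]
A union bound over the blocks determined by $y$ gives $\pi_\ell(y)\ge c-o(1)$ as $n\to\infty$, for all $\ell$ and $y$.

\emph{The attack.} Fix $1\le\ell\le r$. The analyst knows $x^\ell$ and $v^\ell$. For each returned item it records the corresponding bit of $v^\ell$, and in each round it submits the blocks indexed by the bits recorded so far. By induction over the rounds, on dataset $x$ it records the string $y$ if and only if $v^\ell$ has pattern $y$ on $I_y(x)$. Let $U$ be the event that the recorded string lies in $T$ and all returned items are heavy in $x^\ell$. For each realization of the matrix, DP bounds the probability of $U$ on $x^\ell$ by $e^{\eps_g}$ times its probability on $x^{\ell-1}$, plus $\delta$. We average this inequality over the matrix.

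Suppose the system runs on $x^\ell$. Condition on $x^\ell$ and the coins. If the items of $I_y(x^\ell)$ are heavy, then by Lemma~\ref{lem:column}(a) the row $v^\ell$ has pattern $y$ on them with probability exactly $P(y)$. So $U$ has probability $\sum_{y\in T}\pi_\ell(y)P(y)$.

Suppose the system runs on $x^{\ell-1}$. Condition on this multiset and the coins. By exchangeability, $v^\ell$ is a uniformly random member of the multiset. The number of possible lists $I_y$ does not depend on $n$, and removing $r$ rows changes frequencies by $O(r/n)$. Hence, by Lemma~\ref{lem:column}(c), the fraction of members with pattern $y$ on $I_y(x^{\ell-1})$ tends to $Q(y)$ in probability, however the system chooses the list. An item that is heavy in $x^\ell$ is also heavy in $x^{\ell-1}$. So $U$ has probability at most $\sum_{y\in T}\pi_{\ell-1}(y)Q(y)+o(1)$.

\emph{Averaging over $\ell$.} Pass to a subsequence of $n$ along which every $\pi_\ell(y)$ converges, and use the same symbols for the limits, which lie in $[c,1]$. We have shown that
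\[
\delta\ge\sum_{y\in T}\big(\pi_\ell(y)P(y)-e^{\eps_g}\pi_{\ell-1}(y)Q(y)\big),\qquad \ell=1,\dots,r.
\]
Let $\bar\pi(y)=\frac1r\sum_{\ell=1}^r\pi_\ell(y)\geq c$. Then
\[
\frac1r\sum_{\ell=1}^r\pi_{\ell-1}(y)\le\bar\pi(y)+\frac{1-c}{r}\le\bar\pi(y)\,e^{(1-c)/(cr)} .
\]
Averaging the $r$ inequalities therefore gives
\[
\delta\ge\sum_{y\in T}\bar\pi(y)\big(P(y)-e^{\eps_g'}Q(y)\big)\ge c\sum_y\big[P(y)-e^{\eps_g'}Q(y)\big]_+ .
\]
Taking the supremum over strategies completes the proof.
\end{proof}

\section{Optimal Privacy Loss of a Workload}\label{sec:main}

To match Theorem~\ref{thm:lower} for every workload, we need a top-$k$ mechanism that can stand in for $k$ non-adaptive BR mechanisms inside any larger interaction. Let $\Sub_{\eps}^k$ be the exponential mechanism on $k$-subsets, which returns $S$ with probability proportional to $\exp(\eps\sum_{i\in S}h_i(x))$. Its analysis uses the classical fact that a real-rooted generating polynomial describes a sum of independent bits; see \cite{BBL09} for the general theory.

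\begin{lemma}\label{lem:subset}
On any pair of neighbors, $\Sub^k_\eps$ is a post-processing of $\RR_{\eps,t_1}\times\dots\times\RR_{\eps,t_k}$ for some $t_1,\dots,t_k$. Its error exceeds $\alpha$ with probability at most $kde^{-\eps\alpha}$.
\end{lemma}

\begin{proof}
Let $x$ be $x'$ with one user added, whose row is $v\in\{0,1\}^d$. Put $w_i=e^{\eps h_i(x')}$ and $N=\sum_{i\in S}v_i$. The likelihood ratio is proportional to $e^{\eps N}$, so the law of $S$ given $N$ is the same on $x$ and $x'$. On $x'$, the polynomial $\E z^N$ is proportional to $e_k(w_1z^{v_1},\dots,w_dz^{v_d})$, where $e_k$ is the elementary symmetric polynomial.

If $z\notin(-\infty,0]$, then the numbers $w_iz^{v_i}$ lie in an open half-plane whose boundary contains $0$. By the Gauss--Lucas theorem, the $(d-k)$-th derivative of $\zeta\mapsto\prod_i(\zeta+w_iz^{v_i})$ does not vanish at $0$. That is, $\E z^N\ne0$. All roots are thus real and nonpositive, so $\E z^N=\prod_{l=1}^k(1-p_l+p_lz)$ for some $p_l\in[0,1]$.

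On $x'$, then, $N$ is distributed as a sum of $k$ independent bits. Passing to $x$ multiplies the odds of each bit by $e^\eps$. By \eqref{eq:odds}, each bit is a generalized randomized response, with constant bits corresponding to $t\in\{0,\eps\}$. Complementing the bits handles the opposite order of $x$ and $x'$.

An inaccurate $S$ contains an item $i$ and omits one of the true top $k$ items $i'$, where $h_{i'}>h_i+\alpha$. For a fixed pair $(i,i')$, exchanging $i$ for $i'$ is injective and multiplies the probability of $S$ by more than $e^{\eps\alpha}$. There are at most $kd$ pairs.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\eps_g\ge0$ and $0<\gamma\le\beta<1$, and put $\eps_j^+=\ln(Kd/\gamma)/\alpha_j$. Then
\begin{equation}\label{eq:upper}
\delta_d^*(\cW,\valpha,\beta;\eps_g)\le(1-\beta+\gamma)\,\dBR(\cW,\veps^{\,+};\eps_g).
\end{equation}
Consequently, fix $\cW$, $\beta$, $\eps_g$, and positive $\veps$. If $d\to\infty$ with $(\ln d)/\alpha_j\to\eps_j$ for every slot, then
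\[
\delta_d^*(\cW,\valpha,\beta;\eps_g)\ \longrightarrow\ (1-\beta)\,\dBR(\cW,\veps;\eps_g).
\]
\end{theorem}

\begin{proof}
With probability $\beta-\gamma$, the system ignores the data for the whole interaction. Otherwise it answers slot $j$ with $\Sub^{k_j}_{\eps_j^+}$. By Lemma~\ref{lem:subset} it fails with probability at most $(\beta-\gamma)+\gamma$. The first branch is $(\eps_g,0)$-DP, and Lemmas~\ref{lem:comp} and~\ref{lem:subset} apply to the second. This gives \eqref{eq:upper}.

For the limit, take $\gamma=1/\ln d$ here and in Theorem~\ref{thm:lower}, and take $r=\lceil\sqrt{\ln d}\,\rceil$. Then $\eps_j^\pm\to\eps_j$, $c\to1-\beta$, and $(1-c)/(cr)\to0$. The claim follows from the continuity of $\dBR$.
\end{proof}

For a single top-$1$ query and $\eps_g\le\eps$, the maximum in \eqref{eq:na} is at $t=(\eps+\eps_g)/2$, so the limit is
\[
(1-\beta)\,\frac{\big(1-e^{(\eps_g-\eps)/2}\big)^2}{1-e^{-\eps}} .
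\]

\subsection{Adaptivity and Ordering Affect Every System}

Apply Theorem~\ref{thm:main} to $K$ top-$1$ queries, first in one round and then in $K$ rounds. Wherever the adaptive and non-adaptive bounds of \cite{DDR20} differ, every interactive system is strictly less private than the best batch system with the same accuracy, once $d$ is large.

To study ordering, we add \emph{count slots} to the workload. In count slot $j$, a separate process gives the analyst the number of users plus independent integer noise $Z$, where $\Pr[Z=z]\propto e^{-\eps_j|z|}$. The selection system does not see this answer. In Definition~\ref{def:dbr}, a count slot contributes one bit from $\RR_{2\eps_j,\eps_j}$. With one slot of size one per round, $\dBR$ is then the mixed adaptive bound studied in \cite{CR21}.

\begin{corollary}\label{cor:order}
With count slots, in the limit of Theorem~\ref{thm:main} we have
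\[
(1-\beta)\,\dBR-o(1)\le\delta_d^*\le\dBR+o(1).
\]
\end{corollary}

\begin{proof}
For the upper bound, always answer with $\Sub$. A noisy count is a post-processing of $\RR_{2\eps_j,\eps_j}$, and the proof of Lemma~\ref{lem:comp} is unchanged by such fixed factors. For the lower bound, the analyst in Theorem~\ref{thm:lower} records $0$ in a count slot when the answer is at most $n-\ell$. This bit is independent of everything else. It is $0$ with probability $q_{2\eps_j,\eps_j}$ on $x^\ell$ and $p_{2\eps_j,\eps_j}$ on $x^{\ell-1}$, so it supplies the required factors of $P(y)$ and $Q(y)$.
\end{proof}

Cesar and Rogers \cite[Section 5.2]{CR21} show that, for a common $\eps$ and $0\le\eps_g<\eps$, the bound for the order (DP, BR, BR) strictly exceeds the bound for (BR, DP, BR). So for small $\beta$ and large $d$, releasing a count before two selections costs strictly more than releasing it between them, even when the system is optimized for each order.

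\subsection{Large Values of $k$}

Our finite bounds also apply when $k$ grows. They then give the leading constant for the $\sqrt k\ln d$ error rate.

\begin{corollary}
Fix $\eps_g\geq0$, $\beta\in(0,1)$, and $0<\delta<1-\beta$. Let $\Phi$ be the standard normal distribution function, and let $\sigma$ solve
\[
\Phi\Big(\frac1{2\sigma}-\eps_g\sigma\Big)-e^{\eps_g}\Phi\Big(-\frac1{2\sigma}-\eps_g\sigma\Big)=\frac{\delta}{1-\beta}.
\]
If $k\to\infty$ and $\ln k=o(\ln d)$, then the least $\alpha$ for which a top-$k$ query has an $(\alpha,\beta)$-accurate, $(\eps_g,\delta)$-DP mechanism is $(1+o(1))\,\frac\sigma2\sqrt k\,\ln d$.
\end{corollary}

\begin{proof}
The left side, which we call $f(\sigma)$, is the optimal $\delta$ of the Gaussian mechanism \cite{BW18} and is strictly decreasing. The sum in \eqref{eq:na} equals $\E[1-e^{\eps_g-L}]_+$, where $L$ is a sum of $k$ independent terms equal to $t$ with probability $q_{\eps,t}$ and to $t-\eps$ otherwise. Suppose that $\eps\sqrt k\to2/\sigma'$ and $t/\eps\to\eta$. By the central limit theorem, $L$ converges to a normal law with variance $4\eta(1-\eta)/\sigma'^2$ and mean half that. The largest limit occurs at $\eta=1/2$. Hence $\delta_k(\eps;\eps_g+o(1))\to f(\sigma')$.

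Now take $\alpha\sim\frac{\sigma'}2\sqrt k\ln d$, and $\gamma$ and $r$ as in the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:lower} and \eqref{eq:upper} give $\delta_d^*\to(1-\beta)f(\sigma')$. This limit is below $\delta$ for $\sigma'>\sigma$ and above it for $\sigma'<\sigma$.
\end{proof}

\section{Optimal Bounds for Gumbel Based Top-$k$ Mechanisms}\label{sec:gumbel}

We now turn to the standard mechanism, which returns a ranked list. We analyze it for general scores $u(x,i)$ of \emph{range} at most $1$. This means that, for all neighbors, the differences $u(x,i)-u(x',i)$ lie in an interval of length $1$. Counts have this property.

\begin{definition}[Gumbel Selection]
Fix a matroid of rank $k$ on $d$ items, with no loops. The mechanism $\Gum_\eps$ adds independent Gumbel noise of scale $1/\eps$ to each score and scans the items in decreasing order of noisy score. It keeps an item whenever the kept set remains independent. It returns the $k$ kept items in order, along with the differences between their noisy scores.
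\end{definition}

If the independent sets are the sets of size at most $k$, the returned list is distributed as in peeling \cite{DR19}. A partition matroid gives a batch of top-$k$ queries, where an item that appears in several queries has a separate copy in each. A graphic matroid gives a spanning tree. We use only standard facts about matroids \cite{Oxley11}.

The argument for Lemma~\ref{lem:subset} does not apply here, because the likelihood ratio depends on the whole order of selection. Instead we embed the two neighbors in a one-parameter family, and show that the power of the best test along this family is a mixture of binomial tails. We use the representation of sampling without replacement by exponential clocks. See \cite{BPS18} for a different comparison between weighted sampling with and without replacement.

\subsection{Peeling Satisfies the Non-adaptive Bound}

The \emph{clock} of item $i$ is the exponential of $-\eps$ times its noisy score. The clocks are independent exponential variables with rates $w_i(x)=e^{\eps u(x,i)}$. The output consists of the kept items and the ratios of their clocks, so its law does not change when all rates are multiplied by a constant.

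Fix neighbors $x,x'$. After such a rescaling we have $1\le w_i(x)/w_i(x')\le e^\eps$, so we can write
\[
w_i(x')=a_i+b_i,\qquad w_i(x)=e^\eps a_i+b_i,\qquad a_i,b_i\ge0 .
\]
If all $a_i$ vanish or all $b_i$ vanish, the two output laws are equal. We exclude this case.

For $s\in\R$ and $z=e^s$, let $\Pr_s$ be the law under which item $i$ has rate $za_i+b_i$ and is independently \emph{marked} with probability $za_i/(za_i+b_i)$. Let $D$ be the kept basis, $S\subseteq D$ its marked items, and $\tau=(\tau_i)_{i\in D}$ its clocks. For an item $i\notin D$, let $\tau_i$ denote the largest clock among the other items in the fundamental circuit of $i$ with respect to $D$. For top-$k$ this is just the largest kept clock. Define the following functions of $D$ and $\tau$:
\[
X=\sum_{i=1}^da_i\tau_i,\qquad Y=\sum_{i=1}^db_i\tau_i,\qquad\theta=\ln(X/Y).
\]
Both $X$ and $Y$ are positive and homogeneous of degree one in $\tau$. The output of $\Gum_\eps$ is a function of $\omega=(D,S,\tau/\|\tau\|_1)$, and $s=\eps$ and $s=0$ correspond to $x$ and $x'$.

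\begin{lemma}\label{lem:density}
Under $\Pr_s$, the triple $(D,S,\tau)$ has density
\begin{equation}\label{eq:density}
z^{|S|}\,c_{D,S}\,e^{-zX-Y},\qquad\text{where } c_{D,S}=\prod_{i\in S}a_i\prod_{i\in D\setminus S}b_i .
\end{equation}
The log likelihood ratio of $\omega$ between $s=\eps$ and $s=0$ is $L(|S|,\theta)$, where
\[
L(m,\theta)=\eps m-k\ln\frac{1+e^{\theta+\eps}}{1+e^{\theta}} .
\]
\end{lemma}

\begin{proof}
There are almost surely no ties. The greedy scan returns $D$ exactly when each $i\notin D$ has the largest clock in its fundamental circuit. Given the clocks in $D$, these events are independent and have probabilities $e^{-(za_i+b_i)\tau_i}$. This gives \eqref{eq:density}. Integrating over $\|\tau\|_1$ shows that the density of $\omega$ depends on $z$ only through $z^{|S|}(zX+Y)^{-k}$.
\end{proof}

The function $L$ is increasing in $m$ and decreasing in $\theta$, so the best test has the same monotonicity. The key lemma describes all such tests. For $1\le m\le n$, let
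\[
H_{n,m}(y)=\Pr\Big[\mathrm{Bin}\Big(n,\frac{e^y}{1+e^y}\Big)\ge m\Big].
\]

\begin{lemma}\label{lem:mixture}
Let $\psi_0\le\psi_1\le\dots\le\psi_k$ be smooth, nonincreasing functions from $\R$ to $[0,1]$ with bounded derivatives, and put $G(s)=\E_s\,\psi_{|S|}(\theta)$. There are a constant $g\ge0$ and a nonnegative measure $\nu$, of total mass at most $1$, such that for all $s\in\R$,
\[
G(s)=g+\int H_{n,m}(s+\vartheta)\,d\nu(n,m,\vartheta).
\]
Here $\nu$ is carried by triples with $n\in\{k-1,k\}$, $1\le m\le n$, and $\vartheta\in\R$.
\end{lemma}

The proof, in Appendix~\ref{app:gumbel}, integrates by parts to split $G'$ into two nonnegative terms. One comes from changes in the number of marks. The other comes from the movement of $\theta$, and is a sum of squares.

\begin{theorem}\label{thm:gumbel}
For every matroid of rank $k$, all scores of range at most $1$, and every $\eps_g\geq0$, the mechanism $\Gum_\eps$ is $(\eps_g,\delta_k(\eps;\eps_g))$-DP. No smaller $\delta$ is valid for all $d$, even for top-$k$ on counts without the gaps.
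\end{theorem}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth and nondecreasing, with bounded derivative. Since $-k\le\partial L/\partial\theta\le0$, Lemma~\ref{lem:mixture} applies to $\psi_m(\theta)=\chi(L(m,\theta))$. By \eqref{eq:odds}, $H_{n,m}(\vartheta+\eps)$ and $H_{n,m}(\vartheta)$ are the probabilities, on inputs $0$ and $1$, of one event about $n\leq k$ independent copies of some $\RR_{\eps,t}$. Therefore
\[
G(\eps)-e^{\eps_g}G(0)=g(1-e^{\eps_g})+\int\big(H_{n,m}(\vartheta+\eps)-e^{\eps_g}H_{n,m}(\vartheta)\big)\,d\nu\le\delta_k(\eps;\eps_g).
\]
Let $\chi$ tend pointwise to the indicator of $(\eps_g,\infty)$. We get
\[
{\Pr}_\eps[L>\eps_g]-e^{\eps_g}{\Pr}_0[L>\eps_g]\le\delta_k(\eps;\eps_g).
\]
By Lemma~\ref{lem:density}, the event $\{L>\eps_g\}$ maximizes this difference among all events determined by $\omega$. This proves privacy.

For tightness, fix $t\in(0,\eps)$. Let all counts in $x'$ be equal, and let $x$ add a user who holds $\lfloor p_{\eps,t}d\rfloor$ items. Record whether this user holds each selected item. As $d\to\infty$, these $k$ indicators converge to independent bits, with mean $p_{\eps,t}$ on $x'$ and, by \eqref{eq:odds}, mean $q_{\eps,t}$ on $x$. Taking the supremum over $t$ gives \eqref{eq:na}.
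\end{proof}

In each step of peeling, an item more than $\alpha$ below the best remaining one is chosen with probability at most $de^{-\eps\alpha}$. So, except with probability $kde^{-\eps\alpha}$, the $l$-th returned item is at most $\alpha$ below the $l$-th largest count for every $l$. For a single round with a common accuracy, $\Gum$ can therefore replace $\Sub$ in the proof of Theorem~\ref{thm:main}. It attains the same limit while also releasing the ranking and the gaps.

\subsection{Restricted Sensitivity and Unknown Domains}

Cesar and Rogers \cite{CR21} also consider the \emph{$\Delta$-restricted} setting, where each user holds at most $\Delta$ items. Here the size of the domain stops mattering. We use an idea from \cite{DR19}, which is to give the mechanism only the $\bar d$ largest counts.

\begin{theorem}
Fix $k$, $\beta\in(0,1)$, $\eps>0$, and $\eps_g\ge0$. Consider one top-$k$ query in the $\Delta$-restricted setting, over a finite or countable domain with at least $\Delta$ items. If $\Delta\to\infty$ and $(\ln\Delta)/\alpha\to\eps$, then the optimal $\delta$ among $(\alpha,\beta)$-accurate mechanisms tends to $(1-\beta)\,\delta_k(\eps;\eps_g)$, uniformly over domains.
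\end{theorem}

\begin{proof}
For the lower bound, run the proof of Theorem~\ref{thm:lower} on one block of $\Delta$ items. All other items have count zero, and we declare them not heavy. On the event considered in the accuracy step, they cannot appear in an accurate answer, so the proof is unchanged.

For the upper bound, put $\bar d=\lceil\Delta\ln\Delta\rceil$, $\gamma=1/\ln\Delta$, and $\eps^+=\ln(k\bar d/\gamma)/\alpha$, so that $\eps^+\to\eps$. If the domain has at most $\bar d$ items, use $\Gum_{\eps^+}$ directly. Otherwise run it on the set $\Gamma(x)$ of the $\bar d$ items with the largest counts, with ties broken by label. In both cases the failure probability is at most $\gamma$.

When a user is added, only items held by that user can enter $\Gamma$. Hence, for neighbors $x,x'$, the set $C=\Gamma(x)\cap\Gamma(x')$ omits at most $\Delta$ items of $\Gamma(x)$. All counts move in the same direction and by at most $1$, so each omitted item has count at most $1$ above the smallest count in $\Gamma(x)$. The mechanism on $x$ therefore selects an item outside $C$ with probability at most
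\[
\eta=\frac{k\Delta e^{\eps^+}}{\bar d-k+1}=o(1).
\]
The same holds on $x'$. When no such item is selected, the output equals that of $\Gum_{\eps^+}$ on $C$ with the same noise. By Theorem~\ref{thm:gumbel}, the mechanism is $(\eps_g,\delta)$-DP with $\delta=\delta_k(\eps^+;\eps_g)+(1+e^{\eps_g})\eta$. Ignoring the data with probability $\beta-\gamma$ finishes the proof.
\end{proof}

If the labels are not known in advance, add $\bar d$ dummy items of count zero that win all ties, and score a returned dummy as an item of count zero. The mechanism then names only items that occur in the data, and both bounds hold as before.

\section{Conclusion}

The optimal BR composition bounds were developed to account for exponential mechanisms. We have shown that, over large domains, they give the least privacy loss of any accurate top-$k$ system, at every $\eps_g$ and for every pattern of adaptivity. We also showed that the adaptivity inside peeling is free, so the efficiently computable non-adaptive formula can be used to calibrate the Gumbel mechanism.

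Several questions remain. Our bounds have $\ln(d/\mu)$ on one side and $\ln(Kd/\gamma)$ on the other, so they do not determine the optimum for small domains or when $k$ is a power of $d$. The lower bound uses large datasets, and a system that is promised few users may do better. Theorem~\ref{thm:gumbel} covers one batch with a common noise scale, and we do not know whether repeated Gumbel queries attain $\dBR$ for every workload, as $\Sub$ does. Finally, Corollary~\ref{cor:order} fixes the mechanism that answers the counts. It would be interesting to find the optimal privacy curve when selections and counts are designed together.

\appendix

\section{Omitted Proofs of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
We first show that $\RR_{\eps,t_1}\times\RR_{\eps,t_2}$ is a post-processing of $\RR_{\eps,t}\times\RR_{\eps,t}$, where $t=(t_1+t_2)/2$. In both products the number of zeros is a sufficient statistic, with likelihood ratios $e^{2t}$, $e^{2t-\eps}$, and $e^{2t-2\eps}$. Since $q_{\eps,t}$ is concave in $t$, we have $q_{\eps,t_1}q_{\eps,t_2}\le q_{\eps,t}^2$. So the second product has at least as much mass on the largest ratio.

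On input $1$, both products have total mass $1$ and mean likelihood ratio $1$. The second product therefore also has at least as much mass on the smallest ratio, and its two excess masses, pooled together, have the middle ratio. Moving them to the middle outcome is the required post-processing.

Now define $V_R(w,w')=[w-w']_+$ for $w,w'\geq0$, and
\[
V_{\rho-1}(w,w')=\max_{(t_j)}\sum_yV_\rho\big(wP_\rho(y),\,w'Q_\rho(y)\big).
\]
Here $P_\rho$ and $Q_\rho$ are the laws of the bits of round $\rho$ when slot $j$ uses $t_j$. Then $\dBR=V_0(1,e^{\eps_g})$. By induction, each $V_\rho$ is continuous, convex, and positively homogeneous. The sum above therefore cannot increase when $(P_\rho,Q_\rho)$ is post-processed.

Allowing different values of $t$ within a slot does not increase the maximum. Indeed, repeatedly averaging the largest and smallest values never decreases the sum, and the values converge to their mean. So if $(P',Q')$ are the conditional laws of the system's answers in round $\rho$, then $\sum_oV_\rho(wP'(o),w'Q'(o))\le V_{\rho-1}(w,w')$.

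Apply this to every history, with $w$ its probability on $x$ and $w'$ equal to $e^{\eps_g}$ times its probability on $x'$. Summing over histories, for $\rho=R,\dots,1$, gives
\[
\sum_{\text{transcripts }o}\big[{\Pr}_x[o]-e^{\eps_g}{\Pr}_{x'}[o]\big]_+\le V_0(1,e^{\eps_g}).
\]
This proves the claim for deterministic analysts. Conditioning on the analyst's coins gives the general case.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:column}]
(a) The columns are independent, and each is exchangeable. If a column has at least $m$ ones in its first $n-\ell$ entries, then the conditioning event holds for every value of the remaining entries. Those entries therefore keep their original law.

(b) The probability of exactly $m+g+1$ ones, divided by the probability of exactly $m+g$ ones, is
\[
\frac{n-m-g}{m+g+1}\cdot\frac{1-q}{q}\ \le\ \frac{p}{1-p}\cdot\frac{1-q}{q}=e^{-\eps},
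\]
where we used \eqref{eq:odds}. For fixed $g$, this ratio tends to $e^{-\eps}$. By dominated convergence, the excess over $m$ converges in law to the geometric distribution with masses $(1-e^{-\eps})e^{-\eps g}$.

(c) Condition on the column sums, and let $f_i$ be the fraction of entries of column $i$ that agree with the pattern. By (b), $f_i$ converges in probability to the corresponding $p_{\eps,t}$ or $1-p_{\eps,t}$. The columns are now independent and uniformly permuted. A given row matches the pattern with probability $\prod_if_i$. Two distinct rows both match with probability $\prod_if_i\frac{nf_i-1}{n-1}\le\prod_if_i^2$. So the fraction of matching rows has mean $\prod_if_i$ and variance at most $1/n$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:gumbel}}\label{app:gumbel}

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Write $F=\psi_{|S|}(\theta)\,e^{-zX-Y}$. All rates are positive, so $F$ decays exponentially in $\|\tau\|_1$, locally uniformly in $s$. By \eqref{eq:density}, $G$ is continuously differentiable and
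\begin{equation}\label{eq:Gprime}
G'(s)=\sum_{D,S}z^{|S|}c_{D,S}\int_{(0,\infty)^D}(|S|-zX)\,F\,d\tau .
\end{equation}

\emph{Step 1: rescale the marked clocks.} Let $\tau^h$ be $\tau$ with its coordinates in $S$ multiplied by $e^h$. Then $e^{h|S|}\int F(\tau^h)\,d\tau$ does not depend on $h$. Under this rescaling, $X$ and $Y$ change by factors between $e^{-|h|}$ and $e^{|h|}$, so $\theta$ changes by at most $2|h|$. The difference quotients at $h=0$ are thus dominated by an integrable function. They converge whenever the coordinates of $\tau$ are distinct. With $\partial_S=\sum_{i\in S}\tau_i\,\partial/\partial\tau_i$, we get $\int(|S|F+\partial_SF)\,d\tau=0$. Subtracting this from \eqref{eq:Gprime} gives
\begin{equation}\label{eq:parts}
G'(s)=\sum_{D,S}z^{|S|}c_{D,S}\int e^{-zX-Y}\Big(\psi_{|S|}(\theta)\,\big(\partial_SY-z(X-\partial_SX)\big)-\psi_{|S|}'(\theta)\,\partial_S\theta\Big)\,d\tau .
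\end{equation}

\emph{Step 2: group the bases by their flags.} List $D$ as $i_1,\dots,i_k$ in increasing order of clocks $\xi_1<\dots<\xi_k$. Let $C_j$ be the set of items spanned by $i_1,\dots,i_j$ but not by $i_1,\dots,i_{j-1}$. We call $(C_1,\dots,C_k)$ the \emph{flag}. For top-$k$, the sets $C_1,\dots,C_{k-1}$ are singletons and $C_k$ contains all other items. Every $i\in C_j$ has $\tau_i=\xi_j$. Hence
\[
X=\sum_jA_j\xi_j,\qquad Y=\sum_jB_j\xi_j,\qquad\text{where } A_j=\sum_{i\in C_j}a_i,\quad B_j=\sum_{i\in C_j}b_i .
\]
Let $J=\{j:i_j\in S\}$. The integrand in \eqref{eq:parts} depends only on the flag, $J$, and $\xi$. Any item of $C_j$, together with $C_1\cup\dots\cup C_{j-1}$, spans exactly $C_1\cup\dots\cup C_j$. So the ordered bases with a given flag are precisely the elements of $C_1\times\dots\times C_k$. Summing $c_{D,S}$ over them gives $W_J=\prod_{j\in J}A_j\prod_{j\notin J}B_j$. Thus
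\[
G'(s)=\sum_{\text{flags}}\int_{0<\xi_1<\dots<\xi_k}e^{-zX-Y}\,(\Sigma_1+\Sigma_2)\,d\xi,
\]
where
\begin{align*}
\Sigma_1&=\sum_{J}z^{|J|}W_J\,\psi_{|J|}(\theta)\Big(\sum_{j\in J}B_j\xi_j-z\sum_{j\notin J}A_j\xi_j\Big),\\
\Sigma_2&=-\sum_Jz^{|J|}W_J\,\psi'_{|J|}(\theta)\sum_{j\in J}\xi_j\Big(\frac{A_j}X-\frac{B_j}Y\Big).
\end{align*}

\emph{Step 3: both sums have nonnegative coefficients.} For $j\notin J$ we have $W_JA_j=W_{J\cup\{j\}}B_j$. Reindexing the negative terms gives $\Sigma_1=\sum_{m=1}^kz^m\kappa_{k,m}(\xi)$, where
\[
\kappa_{k,m}(\xi)=\big(\psi_m(\theta)-\psi_{m-1}(\theta)\big)\sum_{|J|=m}W_J\sum_{j\in J}B_j\xi_j\ \ge0 .
\]
For $\Sigma_2$, antisymmetry cancels the pairs with both indices in $J$, so
\[
\sum_{j\in J}\xi_j(A_jY-B_jX)=\sum_{j\in J}\sum_{l\notin J}\xi_j\xi_l\,(A_jB_l-A_lB_j).
\]
This vanishes when $|J|\in\{0,k\}$. Otherwise, multiply by $W_J$ and pair the term $(J,j,l)$ with the term in which $j$ and $l$ exchange roles. The two weights have all their factors in common, except that one has $A_jB_l$ and the other has $A_lB_j$. Therefore $\Sigma_2=\sum_{m=1}^{k-1}z^m\kappa_{k-1,m}(\xi)$, where
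\[
\kappa_{k-1,m}(\xi)=\frac{-\psi_m'(\theta)}{XY}\sum_{j<l}\xi_j\xi_l\,(A_jB_l-A_lB_j)^2\sum_{\substack{I\subseteq[k]\setminus\{j,l\}\\|I|=m-1}}\ \prod_{i\in I}A_i\prod_{i\in[k]\setminus(I\cup\{j,l\})}B_i\ \ge0 .
\]
For $n\in\{k-1,k\}$, the function $\kappa_{n,m}$ does not depend on $s$ and is homogeneous of degree $n-k+1$ in $\xi$.

\emph{Step 4: integrate out the scale.} Write $\xi=\lambda\hat\xi$ with $\hat\xi_k=1$, so that $d\xi=\lambda^{k-1}\,d\lambda\,d\hat\xi$. With $X$, $Y$, and $\theta$ now evaluated at $\hat\xi$, the term indexed by $(n,m)$ contributes $\kappa_{n,m}(\hat\xi)$ times
\[
z^m\int_0^\infty\lambda^{n}e^{-\lambda(zX+Y)}\,d\lambda=\frac{n!\,z^m}{(zX+Y)^{n+1}}=\frac{n!}{X^mY^{n+1-m}}\cdot\frac{e^{m(s+\theta)}}{(1+e^{s+\theta})^{n+1}} .
\]
On the other hand, $H_{n,m}'(y)=m\binom nm e^{my}(1+e^y)^{-(n+1)}$. Each contribution is thus a nonnegative multiple of $H'_{n,m}(s+\theta)$, and the multiple does not depend on $s$. Summing over flags and integrating over $\hat\xi$ gives
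\[
G'(s)=\int H_{n,m}'(s+\vartheta)\,d\nu(n,m,\vartheta)
\]
for a nonnegative measure $\nu$. In particular $G$ is nondecreasing. Put $g=\lim_{s\to-\infty}G(s)\geq0$. Each $H_{n,m}$ increases from $0$ to $1$, so Tonelli's theorem gives the stated formula for $G$. It also shows that the total mass of $\nu$ is $\lim_{s\to\infty}G(s)-g\le1$.
\end{proof}

\end{document}
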